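# Exact Failure Laws for In-Context Learning from Pre-Training Tasks and Context

Claude

*Autonomous unpublished manuscript*

## Abstract

In the latent-concept model of in-context learning (ICL), a predictor sees $n_1$ sequences from each of $H$ pre-training tasks and $n$ context examples. Song et al. (2025) state that, under KL-gap and variance assumptions, the Bayes predictor matches the oracle with high probability once these numbers exceed explicit thresholds. We determine what their assumptions can guarantee. As a first step, we build an example showing that no threshold independent of the concept family is valid for the Bayes predictor. We then compute its worst-case failure probability for every prior, up to a factor $1+o(1)$. This probability tends to zero exactly when the prior is discrete with super-exponentially decaying weights. Finally, we construct a predictor whose failure probability is exponentially small for arbitrary concept families, with no margin assumption. Its exponent is minimax optimal, including the constant, uniformly in $H$ and $n$, when the context is measured by Bhattacharyya distance. The optimal error decays exponentially in $n_1$ and $n$ but only polynomially in $H$.

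## 1 Introduction

A language model often answers a query better after reading a few related examples. One explanation is that the examples identify a latent concept (Xie et al., 2021). Song et al. (2025) add the pre-training data to this inference. Their main theorem relates prediction accuracy to the amount of pre-training, the context length and the KL divergences between tasks. It gives only a sufficient condition, at a fixed confidence level. We ask for the actual failure probability, and for the smallest one that any predictor can achieve. Three lines of work are relevant.

The first line studies Bayesian accounts of ICL. Wies et al. (2023) prove finite-sample guarantees for mixtures whose prior weights and token probabilities are bounded below. Wakayama and Suzuki (2025) split the ICL risk into a Bayes gap and a posterior variance. Tong et al. (2026) treat unsupported instructions and composed tasks. The setting of Song et al. has a different difficulty: sequences from other tasks enter the likelihood, and only two moments of their log-likelihood ratios are controlled.

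The second line studies misspecified posteriors. Kleijn and van der Vaart (2006) and De Blasi and Walker (2013) give sufficient conditions for concentration. Grünwald and Langford (2007) show that Bayes can be inconsistent on a countable misspecified model. Thus the possibility of failure is known, but to our knowledge its exact worst-case probability is not.

The third line replaces likelihood ratios by robust tests (Birgé, 2006; Baraud, 2021) and sample means by robust estimates (Catoni, 2012). For a single population with bounded variance, the extremal testing pair is due to Nishiyama (2020), and van Parys and Zwart (2026) construct optimal estimators. Here there are $H$ populations and only the average of their means is constrained, which leads to a different exponent.

**Our Contribution:**

**(1)** We show by an explicit example that Theorem 1 of Song et al. does not hold as stated. We replace it by an asymptotically exact formula for the same predictor, valid for every prior (Theorem 1). The formula also covers pre-training data that favor a wrong concept.

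**(2)** Under their KL and variance assumptions alone, we give a predictor with an exponentially small finite-sample failure bound for any concept family (Theorem 2).

**(3)** We determine the minimax error exponent over all predictors, uniformly in the number of tasks and the context length (Theorem 3).

## 2 The Framework for Data Generation and Prediction

### 2.1 Generating data from latent concepts

Sequences $s=(X,y)$ belong to a countable set. Each concept $\theta$ in a standard Borel space $\Theta$ defines a distribution $p_\theta=p(\cdot\mid\theta)$. The prior is $\pi$, and $\pi_\theta=\pi(\{\theta\})$. The query concept $\theta^*$ has mass $\pi^*>0$. We call the other concepts *competitors*.

The data are independent:
$$R_{h,i}\sim P_h\quad(h\in[H],\ i\in[n_1]),\qquad s_j\sim p_{\theta^*}\quad(j\in[n]).$$
Song et al. take each $P_h$ to be a concept. Our upper bounds allow arbitrary $P_h$, and for the lower bounds we indicate when the $P_h$ can be placed in $\Theta$.

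Write $m=n_1H$, $N=m+n$ and $\ell_\theta=\log(p_\theta/p_{\theta^*})$. Let $L_\theta$ be the sum of $\ell_\theta$ over all $N$ sequences.

### 2.2 Predicting the masked output

We condition on the query $X_q$. Let $C_q\ge1$ satisfy
$$p(X_q\mid\theta)\le C_q\,p(X_q\mid\theta^*)\quad\text{for all }\theta.\tag{1}$$
One can always take $C_q=1/p(X_q\mid\theta^*)$. The Bayes predictor maximizes
$$p(y\mid R_{1:H},s_{1:n},X_q)\ \propto\ \pi^*p(y\mid X_q,\theta^*)+\int_{\theta\ne\theta^*}p(y\mid X_q,\theta)\,\frac{p(X_q\mid\theta)}{p(X_q\mid\theta^*)}\,e^{L_\theta}\,\pi(d\theta).$$
It *fails* if the oracle output $y^*=\arg\max_y p(y\mid X_q,\theta^*)$ is not the unique maximizer.

### 2.3 Comparing with the existing guarantee

The following are Assumptions 5–7 of Song et al., with $a=-c_1$ and $b=-c_2$ in their notation.

**Assumption 1 (Margin).** $p(y^*\mid X_q,\theta^*)>\max_{y\ne y^*}p(y\mid X_q,\theta^*)+\epsilon/\pi^*$.

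Under this assumption,
$$\text{failure}\ \Longrightarrow\ \int_{\theta\ne\theta^*}e^{L_\theta}\,\pi(d\theta)>\epsilon/C_q.\tag{2}$$

**Assumption 2 (KL gaps).** Every competitor satisfies $\frac1H\sum_h\mathbb E_{P_h}\ell_\theta\le-a$ and $\mathbb E_{p_{\theta^*}}\ell_\theta\le-b$, where $b>0$.

Song et al. require $a>0$. We allow any real $a$ unless stated otherwise. The total gap is
$$\Delta=ma+nb.$$

**Assumption 3 (Variance).** Every $\ell_\theta$ has variance at most $\sigma^2$ under each $P_h$ and under $p_{\theta^*}$.

Theorem 1 of Song et al. asserts success with high probability when $a>0$ and
$$m>9\sigma^2/a^2,\qquad n>9\sigma^2/b^2,\qquad \Delta-3\sigma(\sqrt m+\sqrt n)>\log(1/\epsilon).\tag{3}$$
Its proof applies the central limit theorem to one competitor at a time. The integral in (2) involves all competitors at once, and the next section shows that this difference matters.

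## 3 A Statistical Model: One Pre-Training Sequence Overrides the Context

### 3.1 Vocabulary and concepts

All sequences share the prefix $X_q$, so we identify a sequence with its output. Put $c=1-e^{-b}$, $D=\lceil4/c\rceil$ and $\gamma_b=1/(D+2)$. There are three kinds of output:

- query words $y_1,\dots,y_D$;
- a distractor $y_\dagger$;
- pre-training words $(h,j)$, with topic $h\in[H]$ and class $j\in\{0,\dots,M\}$.

Let $\nu(y_1)=2/(D+1)$ and $\nu(y_i)=1/(D+1)$ for $i>1$. Choose a positive probability vector $(q_0,\dots,q_M)$ and gains $g_1,\dots,g_M>0$. Set $a'=a+1/N$ and $b'=b+1/N$.

For small $\kappa>0$, the query concept is
$$p_{\theta^*}(h,j)=\kappa q_j,\qquad p_{\theta^*}(y_\dagger)=\kappa,\qquad p_{\theta^*}(y_i)=(1-(H+1)\kappa)\,\nu(y_i).$$
Competitor $k\in[M]$ is given by
$$p_k(h,j)=\kappa q_j\exp\big(g_k(\mathbf 1\{j=k\}-q_k)-a'\big),\qquad p_k(y_i)=e^{-b'}p_{\theta^*}(y_i),$$
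with its remaining mass on $y_\dagger$. The pre-training laws are
$$P_h=(1-\kappa^2)Q_h+\kappa^2p_{\theta^*},\qquad Q_h(h,j)=q_j.$$

### 3.2 Prediction in this model

**Claim 1.** *Suppose $q_kg_k^2\le\sigma^2$ for all $k\in[M]$, and $\epsilon\le\gamma_b\pi^*$. For all small $\kappa$, the model satisfies Assumptions 1–3, and (1) holds with $C_q=1$. If also*
$$g_k(1-mq_k)\ge\Delta+\log(1/\pi_k)+1+\log(2/c)\quad\text{for all }k\in[M],\tag{4}$$
*then*
$$\liminf_{\kappa\to0}\ \mathbb P(\text{failure})\ge1-q_0^m.$$
*For $H\ge2$, these conclusions persist when $P_1,\dots,P_H$ are added to $\Theta$ with zero or sufficiently small prior mass.*

**Remark 1.** Fix any $n_1,H,n$, for instance values satisfying (3). Take $\pi^*=1/2$, $\pi_k=1/(2M)$, $q_k=1/(M+1)$ and $g_k=\sigma\sqrt M$. Then (4) holds for large $M$, and the failure probability can be made arbitrarily close to one. Each competitor rarely gains, but almost every pre-training sequence gives a large gain to some competitor. The proof of Claim 1 is in Appendix D.

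## 4 Generalized Case: The Exact Effect of Pre-Training and Context

### 4.1 The Bayes predictor

Let $F(\pi)$ be the supremum of the failure probability over all models with prior $\pi$ that satisfy (1) and Assumptions 1–3. For a purely atomic prior, define
$$\Lambda=\sum_{\theta\ne\theta^*:\ \pi_\theta>0}\frac{\sigma^2}{\big(\Delta+\log(1/\pi_\theta)\big)^2}.$$
For any other prior, set $\Lambda=\infty$.

**Theorem 1.** *Fix $b,\sigma,\epsilon,c_0>0$ and $C_q\ge1$. Suppose $m\ge1$ and $\Delta\ge c_0N$. If $\epsilon\le\gamma_b\pi^*$, then as $N\to\infty$,*
$$F(\pi)=(1+o(1))\Big[1-(1-\Lambda)_+^{\,m}\Big].$$
*The upper bound holds without the condition $\epsilon\le\gamma_b\pi^*$. The $o(1)$ term is uniform in $\pi,a,n_1,H$ and $n$.*

When $a>0$, the condition $\Delta\ge c_0N$ holds with $c_0=\min\{a,b\}$. When $a\le0$, it asks that the context outweigh the pre-training data. No separate threshold on $m$ or on $n$ is needed.

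**Corollary 1.** *Fix $a>0$ and $H$, and suppose $\epsilon\le\gamma_b\pi^*$.*

*(i) For a fixed prior, $F(\pi)\to0$ along every sequence with $m\ge1$ and $N\to\infty$ if and only if $\pi$ is purely atomic and its ordered competitor weights satisfy $\pi_k^{1/k}\to0$. Finite lists are padded with zeros.*

*(ii) Let $\pi^*=1/2$, with $M$ equally weighted competitors, and fix $\delta\in(0,1)$. Let $n^*$ be the least integer such that $F(\pi)\le\delta$ for all $n\ge n^*$ and all $n_1\ge1$. As $M\to\infty$,*
$$n^*=(1+o(1))\,\frac{\sigma^2M}{4ab\log\frac1{1-\delta}}.$$
*Without pre-training data, $O(\log M)$ context examples suffice.*

**Remark 2.** By (i), even geometrically decaying weights give no uniform guarantee. By (ii), pre-training that satisfies every assumption can raise the required context length from logarithmic to linear in $M$. The worst amount of pre-training has $ma\approx nb$.

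Additional structure gives a finite-sample bound for every prior, including priors with a continuous part.

**Proposition 1.** *Suppose Assumptions 1–3 hold and the functions $\ell_\theta$ span a space of dimension at most $d$ modulo constants. If $\Delta>\log(C_q/\epsilon)$, then*
$$\mathbb P(\text{failure})\le\frac{d\,\sigma^2N}{\big(\Delta-\log(C_q/\epsilon)\big)^2}.$$

For $d=C_q=1$, the last condition in (3) alone therefore gives success probability at least $8/9$.

### 4.2 An optimal predictor for arbitrary concept families

By Theorem 1, an exponential guarantee requires a different predictor. From now on $a>0$. Define
$$u=\frac a\sigma,\qquad f(v)=\frac12\log(1+v^2),\qquad J_H(u)=\min\Big\{\sum_{h=1}^Hf(v_h):\ v_h\ge0,\ \sum_hv_h\ge Hu\Big\}.$$
Lemma 1 in Appendix B shows that $f(\sqrt H\,u)\le J_H(u)\le f(Hu)$, and that $J_H(u)=\log H+O(1)$ for fixed $u$.

**Assumption 4 (Bhattacharyya separation).** Every competitor satisfies $\sum_s\sqrt{p_\theta(s)p_{\theta^*}(s)}\le e^{-\beta}$.

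This always holds with $\beta=0$, so it does not restrict the next theorem.

**The tournament predictor.** Appendix B constructs a score $T(\theta,\theta')=-T(\theta',\theta)$ from the observed log-likelihood ratios and the constants $a,b,\sigma,\beta$. An atom $\theta$ of the prior *beats* another atom $\theta'$ if $\pi_\theta e^{T(\theta,\theta')}>\pi_{\theta'}$. At most one atom beats all others. Call it $\hat\theta$, choosing arbitrarily if there is none, and predict $\arg\max_yp(y\mid X_q,\hat\theta)$. Selection by weighted pairwise comparisons follows Barron and Cover (1991) and Birgé (2006). The new ingredient is the multi-task score.

**Theorem 2.** *Suppose Assumptions 2–4 hold with $a>0$. For every $\Theta$ and all $n_1,H\ge1$ and $n\ge0$,*
$$\mathbb P(\hat\theta\ne\theta^*)\le\frac1{\pi^*}\exp\Big(-n_1\max\big\{f(\sqrt H\,u),\,(1-\rho)J_H(u)\big\}-n\max\big\{f(b/\sigma),\,\beta\big\}\Big),$$
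*where*
$$\rho=\Big(4+\frac6u\Big)\Big(\frac{1+2\log(n_1+1)}{n_1}\Big)^{1/3}.$$
*With $\beta$ in place of the second maximum, the parts of Assumptions 2 and 3 concerning the context are not needed.*

**Remark 3.** Under only the KL and variance assumptions of Song et al., the single condition
$$\frac{n_1}2\log\Big(1+\frac{Ha^2}{\sigma^2}\Big)+\frac n2\log\Big(1+\frac{b^2}{\sigma^2}\Big)\ge\log\frac1{\pi^*\delta}$$
guarantees agreement with the oracle with probability at least $1-\delta$. The agreement holds for all queries simultaneously, and either source of data can meet the condition alone.

To state optimality, fix $a,\sigma,\beta>0$ and $\pi_0\in(0,1/2]$. Call $(\theta^*,P_1,\dots,P_H)$ *admissible* if $\pi^*\ge\pi_0$, Assumption 4 holds, and the pre-training parts of Assumptions 2 and 3 hold. Define the minimax risk
$$\mathcal R=\sup_{\Theta,\,(p_\theta),\,\pi,\,X_q}\ \inf_{\hat y}\ \sup_{\text{admissible}}\ \mathbb P\Big(\hat y\notin\arg\max_yp(y\mid X_q,\theta^*)\Big),$$
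where $\hat y$ ranges over all randomized predictors.

**Theorem 3.** *Let $\mathcal E=n_1J_H(a/\sigma)+n\beta$. For all $n_1,H\ge1$ and $n\ge0$,*
$$\mathcal R\ge\frac12\exp\Big(-\mathcal E-\sqrt{2\mathcal E^2/n_1+(2\beta+4)\mathcal E}\Big).$$
*Consequently, as $n_1\to\infty$, uniformly in $H$ and $n$,*
$$\log(1/\mathcal R)=(1+o(1))\big(n_1J_H(a/\sigma)+n\beta\big).$$
*If $\sigma>2$ and $H\ge2$, the lower bound already holds for finite families that contain the pre-training laws and satisfy Assumptions 1–3, with $b=2\beta$ and $\epsilon$ depending only on $\beta$.*

**Remark 4.** Condition (3) depends on $n_1$ and $H$ only through their product. The optimal exponent instead grows like $n_1\log H$. The reason is that Assumption 2 constrains only an average, so a single task may carry the whole gap $Ha$.

## 5 Numerical Illustration

The following values come from the finite-sample formulas above. Take
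$$a=b=1,\quad\sigma=2,\quad H=4,\quad n_1=25,\quad n=50,\quad\pi^*=1/2,\quad\epsilon=1/18.$$
All three conditions in (3) hold. In Section 3, use $M=1000$ equally weighted competitors with $g_k=163$ and $q_k=4/163^2$. The left side of (4) exceeds $160.5$ and the right side is below $159.8$.

For small $\kappa$, the two predictors behave as follows on this model.

| Predictor | Failure probability | Source |
|---|---|---|
| Bayes | greater than $1-10^{-6}$ | Claim 1 |
| Tournament | less than $2\times10^{-6}$ | Theorem 2 |

## A Proofs for the Bayes Predictor

Write
$$t_\theta=\Delta+\log(1/\pi_\theta)\ge c_0N,\qquad \phi(x)=1-(1-x)_+^m,\qquad \Phi=\phi(\Lambda).$$
The function $\phi$ is nondecreasing and concave on $[0,\infty)$, with $\phi(0)=0$. For finite $\Lambda$,
$$\frac{m\Lambda}{1+m\Lambda}\le1-e^{-m\Lambda}\le\Phi\le m\Lambda.\tag{5}$$

### A.1 Upper bound in Theorem 1

The proof uses the one-big-jump principle (Nagaev, 1979) and the stopping argument of Hoffmann-Jørgensen (1974).

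**Step 1: The context has a light upper tail.** Let $Z=\ell_\theta(s_1)+b$. Then $\mathbb EZ\le0$, $\operatorname{var}Z\le\sigma^2$ and $\mathbb Ee^Z\le e^b$.

For $\lambda\in[0,1]$, let $\Gamma(z)=e^{\lambda z}$ for $z\le0$ and $\Gamma(z)=1+\lambda z$ for $z>0$. This function is nondecreasing and its derivative is $\lambda^2$-Lipschitz. Hence
$$\mathbb E\Gamma(Z)\le\Gamma(\mathbb EZ)+\lambda^2\sigma^2/2\le1+\lambda^2\sigma^2/2.$$
The exponential series gives $e^{\lambda z}\le\Gamma(z)+\lambda^2e^z$. Put $B=\sigma^2/2+e^b$ and $Y_\theta=\sum_j(\ell_\theta(s_j)+b)$. By independence,
$$\mathbb Ee^{\lambda Y_\theta}\le e^{nB\lambda^2}\qquad(0\le\lambda\le1).\tag{6}$$

**Step 2: Reduction to three events.** We may assume $\Lambda<1$, since otherwise $\Phi=1$. Fix $\eta\in(0,1/8)$. For large $N$,
$$\sum_{\theta\ne\theta^*} e^{-\eta t_\theta}\le\Lambda\sup_{t\ge c_0N}\frac{t^2e^{-\eta t}}{\sigma^2}<\frac\epsilon{C_q}.$$
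Since $\pi_\theta e^{L_\theta}=e^{L_\theta+\Delta-t_\theta}$, (2) shows that failure forces $L_\theta+\Delta>(1-\eta)t_\theta$ for some competitor.

Let $\xi_{1,\theta},\dots,\xi_{m,\theta}$ be the values of $\ell_\theta$ on the pre-training sequences, each centered at its own mean, and let $S_\theta$ be their sum. Assumption 2 gives $L_\theta+\Delta\le S_\theta+Y_\theta$. So on failure, one of the following holds for some $\theta$:

1. $\max_i\xi_{i,\theta}>(1-4\eta)t_\theta$;
2. $\max_i\xi_{i,\theta}\le(1-4\eta)t_\theta$ and $S_\theta>(1-2\eta)t_\theta$;
3. $Y_\theta>\eta t_\theta$.

**Step 3: Bounding the events.** By Chebyshev's inequality and a union bound, a given pre-training sequence triggers event 1 for some $\theta$ with probability at most $(1-4\eta)^{-2}\Lambda$. By independence and concavity, event 1 occurs for some $\theta$ with probability at most
$$\phi\big((1-4\eta)^{-2}\Lambda\big)\le(1-4\eta)^{-2}\Phi.$$

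For event 2, fix $\theta$ and stop at the first partial sum that exceeds $\eta t_\theta$. On event 2, this partial sum is at most $(1-3\eta)t_\theta$, so the remaining terms sum to more than $\eta t_\theta$. Apply Kolmogorov's inequality to the first part and Chebyshev's inequality to the independent remainder. The probability is at most $\big(m\sigma^2/(\eta t_\theta)^2\big)^2$.

For event 3, use (6) with $\lambda=\min\{1,\eta c_0/(2B)\}$. Since $nB\lambda\le\eta t_\theta/2$, the probability is at most $e^{-\lambda\eta t_\theta/2}$.

As $t_\theta\ge c_0N$ and $1\le m\le N$, the last two bounds sum to at most $r_N\,m\sigma^2/t_\theta^2$. Here $r_N\to0$ and depends only on $N,\eta,c_0,b,\sigma$. Summing over $\theta$ gives
$$F(\pi)\le(1-4\eta)^{-2}\Phi+r_N\,m\Lambda.$$
If $m\Lambda\le r_N^{-1/2}$, then (5) bounds the last term by $(r_N+\sqrt{r_N})\Phi$. Otherwise (5) gives $F(\pi)\le1\le(1+\sqrt{r_N})\Phi$. Let $N\to\infty$ and then $\eta\to0$. ∎

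### A.2 Lower bound in Theorem 1

Assume $\Lambda>0$ and fix $\eta\in(0,1)$. If $\pi$ is purely atomic, select finitely many competitors $1,\dots,M$ with
$$\Lambda':=\sum_{k\le M}\sigma^2/t_k^2\ge(1-\eta)\min\{\Lambda,1\}.$$
If $\pi$ has a non-atomic part of mass $w>0$, split that part into $M$ cells of mass $w/M$. Give all concepts in a cell the same distribution, so that each cell acts as one competitor. Then $\Lambda'=M\sigma^2/(\Delta+\log(M/w))^2\ge1$ for large $M$.

Apply Claim 1 with
$$g_k=(1+\eta)t_k,\qquad q_k=\frac{\sigma^2}{g_k^2\max\{1,\Lambda'\}}\qquad(k\in[M]).$$
Give every unselected competitor the distribution $p_1$, which only increases the weight of competitor 1. We have $q_kg_k^2\le\sigma^2$ and
$$1-q_0=(1+\eta)^{-2}\min\{\Lambda',1\}<1.$$
Moreover,
$$g_k(1-mq_k)\ge(1+\eta)t_k-m\sigma^2/t_k\ge t_k+\eta c_0N-\sigma^2/c_0,$$
so (4) holds for large $N$, uniformly in the prior. By Claim 1 and concavity,
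$$F(\pi)\ge\phi(1-q_0)\ge(1-\eta)(1+\eta)^{-2}\Phi.$$
Let $\eta\to0$. ∎

### A.3 Proof of Corollary 1

(i) If $\pi$ is not purely atomic, then $\Phi=1$. Otherwise put $\lambda_k=\log(1/\pi_k)$. Since $\Delta\asymp N$, Theorem 1 and (5) show that $F(\pi)\to0$ exactly when $m\sum_k(N+\lambda_k)^{-2}\to0$.

Suppose $\lambda_k/k\to\infty$. For any $A>0$, we have $\lambda_k\ge Ak$ beyond some index $k_A$. Hence
$$m\sum_k(N+\lambda_k)^{-2}\le\frac{k_A}N+N\int_0^\infty\frac{dx}{(N+Ax)^2}=\frac{k_A}N+\frac1A,$$
and the limit is zero.

Conversely, suppose $\lambda_k\le Ak$ for infinitely many $k$. For such $k$, take $n_1=n=k$. The first $k$ terms then contribute at least $H/(H+1+A)^2$.

(ii) Here $\Lambda=M\sigma^2/(\Delta+\log 2M)^2$. Since $\Delta^2\ge4mnab$,
$$m\Lambda\le\frac{\sigma^2M}{4abn}.$$
When $n\asymp M$, this is an asymptotic equality for $m=nb/a+O(1)$. When $n$ is at least a constant multiple of $M$, we have $\Lambda\to0$ uniformly in $m$, so $\Phi=1-e^{-(1+o(1))m\Lambda}$. Theorem 1 is uniform in the prior, so the threshold is asymptotically the solution of $\sigma^2M/(4abn)=\log\frac1{1-\delta}$.

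If $m=0$, (2) forces $Y_k>nb-\log(C_q/\epsilon)$ for some $k$. By (6) with $\lambda=\min\{1,b/(2B)\}$, this has probability at most $M(C_q/\epsilon)e^{-\lambda nb/2}$. ∎

### A.4 Proof of Proposition 1

The variables $L_\theta-\mathbb EL_\theta$ lie in a subspace of $L^2$ of dimension at most $d$, and each has variance at most $N\sigma^2$. Let $(Z_j)$ be an orthonormal basis of this subspace. By Cauchy–Schwarz, at every data set of positive probability,
$$\sup_\theta(L_\theta-\mathbb EL_\theta)^2\le N\sigma^2\sum_jZ_j^2.$$
By (2) and $\mathbb EL_\theta\le-\Delta$, failure makes the left side exceed $(\Delta-\log(C_q/\epsilon))^2$. Markov's inequality completes the proof. ∎

## B Proof of Theorem 2

### B.1 Two elementary lemmas

**Lemma 1.** *We have $f(\sqrt H\,u)\le J_H(u)\le f(Hu)$. For $\lambda\in(0,1]$, we have $\lambda^2J_H(u)\le J_H(\lambda u)\le J_H(u)$. For fixed $u>0$, $J_H(u)=\log H+O(1)$.*

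*Proof.* A feasible vector satisfies $\prod_h(1+v_h^2)\ge1+\sum_hv_h^2\ge1+Hu^2$, and the vector $(Hu,0,\dots,0)$ is feasible. This proves the first statement. The second follows from $\lambda^2f(v)\le f(\lambda v)\le f(v)$.

For the third, take a minimizer, whose cost is $O(\log H)$. Since $f(v)\ge v^2/4$ on $[0,1]$, its entries in $[0,1]$ sum to $O(\sqrt{H\log H})$. The other entries, say $k$ of them, therefore sum to at least $Hu/2$ for large $H$. Thus
$$e^{J_H(u)}\ge2^{(k-1)/2}\,\frac{Hu}{2k}\ge\frac{Hu}4.\qquad∎$$

The next lemma gives a score in the style of Catoni (2012) that attains Nishiyama's one-population exponent $f$; see also van Parys and Zwart (2026). We claim no novelty for it, but need its explicit form. For real $v$, let $r=\sqrt{1+v^2}$, $c_v=v^2/(2r^3)$ and
$$G_v(x)=r+\frac vr\,x+c_v(x^2-r^2).$$
Direct expansion gives
$$G_v(x)G_v(-x)=1+c_v^2(x^2-r^2)^2\ge1,\qquad G_v(-v)+c_v=\frac1r.\tag{7}$$
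So $G_v$ never vanishes. Since $G_v(r)=r+v>0$, it is positive everywhere.

**Lemma 2.** *For $v>0$ there is an odd function $\psi_v$ such that $\mathbb Ee^{\psi_v(X)}\le e^{-f(v)}$ whenever $\mathbb EX\le-v$ and $\operatorname{var}X\le1$.*

*Proof.* The minimum of $G_v$ is at $-r^2/v$. Let $\bar x$ be $x$ clipped to $[-r^2/v,r^2/v]$, and set
$$\psi_v(x)=\frac12\log\frac{G_v(\bar x)}{G_v(-\bar x)}.$$
By (7),
$$e^{\psi_v(x)}\le G_v(\bar x)\le\tilde G(x):=G_v\big(\max\{x,-r^2/v\}\big).$$
The function $\tilde G$ is nondecreasing and its derivative is $2c_v$-Lipschitz. Since $-v\ge-r^2/v$,
$$\mathbb E\tilde G(X)\le\tilde G(\mathbb EX)+c_v\le G_v(-v)+c_v=1/r.\qquad∎$$

### B.2 A score for heterogeneous tasks

**Lemma 3.** *Let $x=(x_{h,i})\in\mathbb R^{H\times n_1}$ have independent entries with variance at most one. Suppose the entries of row $h$ have mean $\mu_h^*$, and $\sum_h\mu_h^*\le-Hu$. There is an odd function $\Psi$, depending only on $u,H,n_1$, such that*
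$$\mathbb Ee^{\Psi(x)}\le\exp\big(-(1-\rho)\,n_1J_H(u)\big).$$

*Proof.* Put $K=e(n_1+1)^2$ and $\eta=(\log K/n_1)^{1/3}$, so that $\rho=(4+6/u)\eta$. If $\rho\ge1$, take $\Psi=0$. Otherwise $\eta<1/4$ and $\eta<u/6$.

**Step 1: Evidence against the mean of one task.** Let $\mathcal Q$ be the set of polynomials $\chi(z)=\alpha_0+\alpha_1z+\alpha_2z^2$ that are nonnegative on $\mathbb R$ and satisfy $\alpha_0+\alpha_2=1$. This set is the filled ellipse $\alpha_1^2\le4\alpha_2(1-\alpha_2)$, and it is invariant under $z\mapsto-z$. Define
$$e_h(\mu)=\max_{\chi\in\mathcal Q}\prod_{i=1}^{n_1}\chi(x_{h,i}-\mu).$$
We claim that
$$\mathbb E\,e_h(\mu_h^*)\le K,\qquad e_h(\mu)\,e_h(\mu')\ge\exp\Big(2n_1f\Big(\frac{\mu'-\mu}2\Big)\Big).\tag{8}$$

The first bound uses the volume argument of Blum and Kalai (1999). Agrawal et al. (2021) prove a bound of the same form for heavy-tailed means. Let $\chi^*$ be a maximizer and $\tau=1/(n_1+1)$. The set $(1-\tau)\chi^*+\tau\mathcal Q$ occupies a fraction $\tau^2$ of $\mathcal Q$. On this set, the product is at least $(1-\tau)^{n_1}e_h(\mu)\ge e_h(\mu)/e$. Hence $e_h(\mu)$ is at most $K$ times the average of the product over $\mathcal Q$. At $\mu=\mu_h^*$, the product for each fixed $\chi$ has expectation at most one.

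For the second bound, let $v=(\mu'-\mu)/2$ and $\chi(z)=rG_v(z-v)$. By (7), $\chi\in\mathcal Q$. For any real $z$, with $\tilde z=z-(\mu+\mu')/2$,
$$\chi(z-\mu)\,\chi(\mu'-z)=r^2G_v(\tilde z)G_v(-\tilde z)\ge r^2.$$
Multiplying over $z=x_{h,1},\dots,x_{h,n_1}$ proves (8).

**Step 2: Combining tasks.** Multiplying all the $e_h$ would cost a factor $K^H$, which is too large when $H$ is large. We instead scan over subsets, in the spirit of Berk and Jones (1979):
$$V(\boldsymbol\mu)=\max_{A\subseteq[H]}\frac{\prod_{h\in A}e_h(\mu_h)}{\binom H{|A|}K^{|A|}}\ \ge1.$$
Bounding the maximum by the sum and using (8) gives $\mathbb EV(\boldsymbol\mu^*)\le H+1$. Define
$$V_-=\inf_{\sum_h\mu_h\le-Hu}V(\boldsymbol\mu),\qquad V_+=\inf_{\sum_h\mu_h\ge Hu}V(\boldsymbol\mu),\qquad\Psi=\frac12\log\frac{V_-}{V_+}.$$
Negating $x$ exchanges $V_-$ and $V_+$, so $\Psi$ is odd. Also
$$\mathbb EV_-\le H+1,\qquad e^\Psi=\frac{V_-}{\sqrt{V_-V_+}}.\tag{9}$$

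**Step 3: A deterministic lower bound on $V_-V_+$.** Take $\boldsymbol\mu$ and $\boldsymbol\mu'$ feasible for the two infima, and let $v_h=|\mu'_h-\mu_h|/2$. Then $\sum_hv_h\ge Hu$. Relabel the tasks so that $v_1\ge\dots\ge v_H$.

As in the step-up rule of Benjamini and Hochberg (1995), let $j$ be the largest index with
$$\eta n_1f(v_j)\ge\log(HK/j),$$
and let $j=0$ if there is none. For $j\ge1$,
$$\log\Big[\binom HjK^j\Big]\le j\log\frac{eHK}j\le2j\log\frac{HK}j\le2\eta n_1\sum_{h\le j}f(v_h).$$
Choose $A=[j]$ in both maxima and apply (8). For every $j\ge0$ we obtain
$$\frac12\log\big(V(\boldsymbol\mu)V(\boldsymbol\mu')\big)\ge(1-2\eta)\,n_1\sum_{h\le j}f(v_h).\tag{10}$$

We next show that the omitted tasks carry little of the gap. Put $\alpha=2/(\eta n_1)$, so that $\alpha\le\alpha\log K=2\eta^2<1/8$. For $h>j$, the choice of $j$ gives $v_h^2\le(HK/h)^\alpha-1$. By Cauchy–Schwarz and comparison with $\int_0^1z^{-\alpha}dz$,
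$$\Big(\frac1H\sum_{h>j}v_h\Big)^2\le\frac1H\sum_{h=1}^H\Big[\Big(\frac{HK}h\Big)^\alpha-1\Big]\le\frac{K^\alpha}{1-\alpha}-1\le(1-2\eta^2)^{-2}-1\le9\eta^2.$$
Thus $\sum_{h\le j}v_h\ge H(u-3\eta)$. Lemma 1 gives
$$\sum_{h\le j}f(v_h)\ge J_H(u-3\eta)\ge(1-6\eta/u)\,J_H(u).$$
Insert this in (10), take both infima and use (9):
$$\log\mathbb Ee^\Psi\le\log(H+1)-(1-2\eta-6\eta/u)\,n_1J_H(u).$$

Finally, Lemma 1 and $1/n_1\le\eta^3$ give
$$\log(H+1)\le(1+u^{-2})\log(1+Hu^2)\le2(1+u^{-2})\,\eta^3n_1J_H(u)\le\eta\,n_1J_H(u),$$
where the last step uses $\eta<1/4$ and $\eta<u/6$. The total relative loss is at most $3\eta+6\eta/u\le\rho$. ∎

### B.3 Completing the proof

For two atoms $\theta,\theta'$, let $x_{h,i}$ and $x_j$ be the values of $\sigma^{-1}\log(p_\theta/p_{\theta'})$ at $R_{h,i}$ and $s_j$. Set $T=T_1+T_2$, with each part chosen from two candidates as follows.

The pre-training score $T_1$ is
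$$\Psi\big((x_{h,i})\big)\qquad\text{or}\qquad\sum_{i=1}^{n_1}\psi_{\sqrt Hu}\Big(H^{-1/2}\sum_hx_{h,i}\Big).$$
When $\theta'=\theta^*$, Lemmas 3 and 2 bound $\mathbb Ee^{T_1}$ by $e^{-(1-\rho)n_1J_H(u)}$ and $e^{-n_1f(\sqrt Hu)}$, respectively.

The context score $T_2$ is
$$\sum_j\psi_{b/\sigma}(x_j)\qquad\text{or}\qquad\frac\sigma2\sum_jx_j.$$
When $\theta'=\theta^*$, Lemma 2 and Assumption 4 bound $\mathbb Ee^{T_2}$ by $e^{-nf(b/\sigma)}$ and $e^{-n\beta}$, respectively. The second bound uses no moment condition on the context. In that case, a concept that assigns probability zero to an observed sequence is simply discarded.

In each part, choose the candidate with the smaller bound. All candidates are odd, so $T$ is antisymmetric.

The concept $\theta^*$ fails to beat $\theta$ only if $e^{T(\theta,\theta^*)}\ge\pi^*/\pi_\theta$. By Markov's inequality and the independence of $T_1$ and $T_2$,
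$$\mathbb P(\hat\theta\ne\theta^*)\le\sum_{\theta\ne\theta^*}\frac{\pi_\theta}{\pi^*}\,\mathbb Ee^{T_1(\theta,\theta^*)}\,\mathbb Ee^{T_2(\theta,\theta^*)}.$$
Since $\sum_\theta\pi_\theta\le1$, the theorem follows. ∎

## C Proof of Theorem 3

**Construction.** We use Nishiyama's extremal two-point pair in each task. Take $a'>a$, $0<\sigma'<\sigma$ and $\beta'>\beta$. Let $(v_h)$ attain $J_H(a'/\sigma')$, and put
$$z_h=\operatorname{arsinh}v_h,\qquad r_h=\sigma'\cosh z_h\quad(h\in[H]),\qquad z_0=\operatorname{arcosh}e^{\beta'}.$$
All sequences share one prefix. The outputs are $(h,\omega)$, with topic $h\in\{0,\dots,H\}$ and $\omega=\pm1$. For $\tau=\pm1$, define a law on topic $h$ by
$$Q_h^\tau(h,\omega)=\frac{e^{\tau\omega z_h}}{2\cosh z_h}.$$
There are two equally weighted concepts:
$$p_\tau(0,\omega)=(1-H\kappa)\,Q_0^\tau(0,\omega),\qquad p_\tau(h,\omega)=\kappa\,\frac{e^{\tau\omega r_h/2}}{2\cosh(r_h/2)}\quad(h\ge1).$$
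In scenario $\tau$, the query concept is $p_\tau$ and the pre-training laws are $P_h^\tau=(1-\kappa^2)Q_h^\tau+\kappa^2p_\tau$.

On topic $h\ge1$, we have $\log(p_{-\tau}/p_\tau)=-\tau\omega r_h$. Under $Q_h^\tau$, its mean is $-r_h\tanh z_h=-\sigma'v_h$ and its variance is $r_h^2/\cosh^2z_h=\sigma'^2$. As $\kappa\to0$, $\sum\sqrt{p_+p_-}\to1/\cosh z_0=e^{-\beta'}$. Both scenarios are therefore admissible for small $\kappa$, and their oracle outputs $(0,\tau)$ differ.

**Testing bound.** Let $\mathbb P_\pm$ be the two laws of the data. Every predictor errs in one of the scenarios with probability at least $\frac12\sum\min\{\mathbb P_+,\mathbb P_-\}$.

As $\kappa\to0$, the data become $N$ independent signs. Their parameters $\zeta_1,\dots,\zeta_N$ consist of $n$ copies of $z_0$ and $n_1$ copies of each other $z_h$. Let $\omega_i$ be independent uniform signs. By Jensen's inequality,
$$\lim_{\kappa\to0}\sum\min\{\mathbb P_+,\mathbb P_-\}=\frac{\mathbb E\,e^{-|\sum_i\omega_i\zeta_i|}}{\prod_i\cosh\zeta_i}\ge\exp\Big(-\mathcal E'-\Big(\sum_i\zeta_i^2\Big)^{1/2}\Big),$$
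where $\mathcal E'=\sum_i\log\cosh\zeta_i=n_1J_H(a'/\sigma')+n\beta'$.

If $z\ge0$ and $w=\log\cosh z$, then
$$z=w+\log\big(1+\sqrt{1-e^{-2w}}\big)\le w+\sqrt{2w},$$
so $z^2\le2w^2+4w$. Therefore
$$\sum_i\zeta_i^2\le2n_1J_H(a'/\sigma')^2+2n\beta'^2+4\mathcal E'\le\frac{2\mathcal E'^2}{n_1}+(2\beta'+4)\mathcal E'.$$
Let $(a',\sigma',\beta')\to(a,\sigma,\beta)$. By Lemma 1, $J_H$ is continuous, so the stated lower bound follows.

Since $\mathcal E\ge n_1f(u)$, the square-root term is $O(\mathcal E/\sqrt{n_1})$ uniformly in $H$ and $n$. Theorem 2 gives $\mathcal R\le\pi_0^{-1}e^{-(1-\rho)\mathcal E}$ with $\rho\to0$. Together these prove the asymptotic formula.

**The remaining assumptions.** Suppose $\sigma>2$ and $H\ge2$, and take $\sigma'\ge2$. As $\kappa\to0$, the margin tends to $\tanh z_0>\sqrt{1-e^{-2\beta}}$. The context variance tends to $4z_0^2/\cosh^2z_0<4$. The context KL divergence is at least $2\beta$ by Jensen's inequality.

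Now add all the laws $P_h^{\tau'}$ to $\Theta$ with prior mass zero, and consider $\log(P_h^{\tau'}/p_\tau)$.

- Off topic $h$, it equals $-2\log(1/\kappa)+\log(p_{\tau'}/p_\tau)$.
- On topic $h$, it equals $\log(1/\kappa)+\text{const}+\omega(\tau'z_h-\tau r_h/2)+o(1)$. The coefficient of $\omega$ has modulus at most $r_h$, because $z_h\le\cosh z_h\le r_h/2$.

Each sampling law puts mass $O(\kappa)$ outside its main topic, which changes means and variances by $O(\kappa\log^2(1/\kappa))$. Hence all limiting variances are at most $\sigma'^2$. Since $H\ge2$, both means in Assumption 2 tend to $-\infty$. Also $\sum\sqrt{P_h^{\tau'}p_\tau}\to0$. The added concepts thus satisfy Assumptions 2–4 for small $\kappa$. ∎

## D Proof of Claim 1

**The assumptions.** All parameters other than $\kappa$ are fixed, and all log-likelihood ratios are $O(\log(1/\kappa))$. The law $P_h$ is within total variation $\kappa^2$ of $Q_h$, and $p_{\theta^*}$ is within $O(\kappa)$ of $\nu$. Replacing these laws by $Q_h$ and $\nu$ therefore changes means and variances by $o(1)$.

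Under $Q_h$, the function $\ell_k$ has mean $-a'<-a$ and variance $g_k^2q_k(1-q_k)<\sigma^2$. Under $\nu$, it is the constant $-b'<-b$. This gives Assumptions 2 and 3 for small $\kappa$.

The oracle output is $y_1$, and its margin tends to $1/(D+1)>\gamma_b$. This gives Assumption 1. The common prefix gives $C_q=1$.

**Failure.** We have $p_k(y_\dagger)\to1-e^{-b'}>c$, while $p_k(y_1)\le2/(D+1)<c/2$. So for small $\kappa$, the unnormalized predictive weight of $y_\dagger$ exceeds that of $y_1$ by more than
$$\frac c2\sum_k\pi_ke^{L_k}-1.\tag{11}$$
Consider the event that every $R_{h,i}$ has topic $h$, every context sequence is a query word, and some pre-training sequence has a class $k\ge1$. Its probability tends to $1-q_0^m$. On this event,
$$L_k\ge g_k-mg_kq_k-ma'-nb'=g_k(1-mq_k)-\Delta-1.$$
By (4), $\pi_ke^{L_k}\ge2/c$. Hence (11) is nonnegative and the predictor strictly prefers $y_\dagger$ to $y_1$.

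**Adding the pre-training laws.** The function $\log(P_h/p_{\theta^*})$ is a constant $\log(1/\kappa)+o(1)$ on topic $h$ and equals $-2\log(1/\kappa)$ elsewhere. Its variance tends to zero under every sampling law, and its context mean tends to $-\infty$. Its average pre-training mean is
$$\frac{3-2H}H\log(1/\kappa)+o(1),$$
which tends to $-\infty$ for $H\ge2$. So each $P_h$ satisfies Assumptions 2 and 3 as a competitor.

There are finitely many data sets, and the preference for $y_\dagger$ is strict. Moving a sufficiently small prior mass from the competitors to the $P_h$ therefore preserves failure on the event above. ∎

## E Limitations and Future Work

Theorem 1 is a worst-case statement, and its extremal model depends on the sample sizes. A fixed model can behave much better. The tournament predictor uses the constants in the assumptions, and we do not claim that a trained Transformer implements it. Theorem 3 expresses the context contribution exactly in terms of $\beta$. In terms of $(b,\sigma)$ alone, we prove that the exponent $f(b/\sigma)$ is achievable and leave the best constant open.
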